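# A Sharp Hirsch-Type Bound for Homotopy Paths in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the distance which a homotopy method has to travel inside a Pareto set. Consider $k$ continuous objectives on a compact set, and assume that every Chebyshev scalarization has finitely many minimizers, which is generically true. We prove that, if the weakly Pareto optimal set remains connected under all upper bounds on the objectives, then any two of its points are joined by a Pareto optimal path along which every objective first falls and then rises. With the objectives scaled to $[0,1]$, this path has length at most $2(k-1)$ in objective space, and the bound is sharp. The same path property holds on every compact component of the set of Pareto candidates on which a strong second-order condition is met; saddle points of weighted sums are allowed. For compact convex problems with a closed Pareto front, all objectives can be made convex functions of the path parameter. For every compact convex problem, scaled as above, an explicit predictor–corrector method connects two Pareto optimal outcomes in at most $6k/c+2$ steps of size at most $c$.

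**Key Words.** Vector optimization, Pareto-optimal solutions, homotopy methods, connectedness, nonrevisiting paths.

## 1. Introduction

When a system is judged by several competing criteria, its designer has to explore a whole set of compromises. Collecting $k\ge2$ criteria in a continuous mapping $f:R\to\mathbb R^k$, where $R\subset\mathbb R^n$, we obtain the problem

$$\text{(MOP)}\qquad \min_{x\in R} f(x).$$

We write $e=(1,\dots,1)$, $|\cdot|$ for the Euclidean norm, and $y\vee z$ for the componentwise maximum.

**Definition 1.1.** The inequalities $y\le z$ and $y<z$ are required to hold in every component. The vector $y$ dominates $z$ if $y\le z$ and $y\neq z$. A point $x\in R$ is Pareto optimal if no vector of $f(R)$ dominates $f(x)$. It is weakly Pareto optimal if no $y\in f(R)$ satisfies $y<f(x)$.

**Definition 1.2.** The length of a continuous path $x:[0,1]\to R$ is the sum of the total variations of the $k$ functions $f_i(x(t))$. The path is a *valley path* if $y(t)=f(x(t))$ satisfies

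$$y(t)\le y(s)\vee y(u),\qquad s<t<u. \tag{1}$$

Condition (1) says that each objective is first nonincreasing and then nondecreasing, where either phase may be absent. Equivalently, the path never returns to a region $\{f\le b\}$ which it has left. The length just defined is an upper bound for the Euclidean length in objective space.

Homotopy methods explore the Pareto set by moving inside it. Rakowska et al. (Ref. 1) traced efficient curves of bicriteria problems. Hillermeier (Ref. 2) treated arbitrary $k$. He showed that the Pareto candidates form a $(k-1)$-dimensional manifold under a rank condition, included the saddle points of weighted sums, and scaled the steps to have approximately a prescribed size $c$ in objective space.

The number of such steps is governed by the length of the path which is followed. For $k=2$, both objectives are monotone along an efficient curve. For $k\ge3$, a route has to be chosen, and the obvious choice fails: moving the weights along a segment can produce arbitrarily long paths, even for convex problems (Example 4.2). This raises the question of whether short routes exist at all.

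The classical results on paths in Pareto sets are qualitative. They establish connectedness or contractibility under convexity or generalized convexity (Refs. 3–6; see Ref. 7 for a recent contribution), or identify the Pareto set of a strongly convex problem with a simplex under a rank assumption (Ref. 8). Complexity estimates for path following, such as those of Ref. 9, involve the convexity and smoothness constants of the problem. We know of no earlier length bound which depends on $k$ alone.

Three geometric results are close to our subject. First, Liberman's lemma (Ref. 10) implies that, if $f(R)+\mathbb R^k_+$ is closed and convex, then the coordinates are convex along shortest paths on its boundary. However, these paths may run through dominated points. Second, closed sets which are connected inside all two-sided boxes admit monotone paths (see Ref. 11), but even convex Pareto fronts lack this property. Third, (1) is a continuous version of the nonrevisiting property of edge paths in polytopes. The conjecture that such edge paths always exist is equivalent to the Hirsch conjecture (Ref. 12), which was disproved by Santos (Ref. 13).

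In this paper, we show that the nonrevisiting statement is true for generic Pareto sets. If valley paths exist between all pairs of points, then the set must remain connected under every constraint $f\le b$. We prove that this necessary condition is generically sufficient, and that it forces the sharp length bound $2(k-1)$. Neither convexity, nor the number of variables, nor a condition number enters. Our bounds concern distances and steps in objective space, not the cost of a corrector step. In the nonconvex case, the paths come from a fixed-point theorem, and we do not claim an efficient way of finding them.

Section 2 proves the main theorem and gives a local criterion under which it applies to a component of the set of Pareto candidates. Section 3 obtains a stronger conclusion and an explicit algorithm for convex problems. Section 4 examines the sharpness of the bounds and the role of the assumptions.

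## 2. Paths in the Set of Pareto Candidates

**2.1. Connection to Chebyshev Scalarization.** For $w\in\mathbb R^k$, define

$$\psi_w(x)=\max_i\,(f_i(x)-w_i).$$

Every minimizer of $\psi_w$ on $R$ is weakly Pareto optimal. Thus, if $R$ is compact, $\psi_w$ has the same minimizers on $R$ as on the compact set $E$ of weakly Pareto optimal points. We first check that there are generically only finitely many of them. The argument is the dimension count familiar from the Gibbs phase rule.

**Theorem 2.1.** Let $R$ be compact and $0\le r\le\infty$. For all $f$ in a residual subset of $C^r(\mathbb R^n,\mathbb R^k)$, with the compact-open $C^r$ topology, every $\psi_w$ has at most $k$ minimizers on $R$.

**Proof.** Fix disjoint closed balls $B_0,\dots,B_k$ which meet $R$ and have rational centers and radii. Put $v_l(w)=\min_{B_l\cap R}\psi_w$. Call $f$ exceptional if $v_0(w)=\dots=v_k(w)$ for some $w$. If some $\psi_w$ has $k+1$ minimizers, then $f$ is exceptional for one of the countably many choices of balls. Hence, it suffices to show that the exceptional mappings form a closed set without interior points.

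Given an exceptional $f$, shift $w$ along $e$ so that the common value is $0$. Then $w_i\ge\min_R f_i$. Any $w_i$ above $\max_R f_i+1$ can be lowered to this number without changing the $v_l$. Thus, $w$ can be kept bounded along a convergent sequence of exceptional mappings, and closedness follows.

The mapping $w\mapsto(v_0(w)-v_l(w))_{l=1}^k$ is Lipschitz and invariant under shifts along $e$. Therefore, its image has measure zero in $\mathbb R^k$. Choose an arbitrarily small vector $\epsilon$ outside this image. Add $\sum_{l=1}^k\epsilon_l\chi_l$ to every objective, where $\chi_l$ is smooth, equals $1$ on $B_l$, and vanishes on the other balls. The resulting mapping is not exceptional. □

Next, we record the length of a valley path.

**Lemma 2.1.** Let $T$ be $[0,1]$ or a finite subset of it containing $0$ and $1$. Let $y:T\to[0,1]^k$ be continuous and satisfy (1), and assume that no $y(t)$ dominates $y(0)$ or $y(1)$. Then, the total variations of the components of $y$ sum to at most $2(k-1)$.

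**Proof.** By (1), each component has variation at most $2$. It suffices to find two monotone components.

Let $t^*$ be the first time at which $y$ equals $y(1)$. For $t\ge t^*$, (1) gives $y(t)\le y(1)$, hence $y(t)=y(1)$. We may assume that $t^*>0$. For $t<t^*$, the set
$$I(t)=\{i\mid y_i(t)>y_i(1)\}$$
is nonempty. If $i\in I(t)$ and $s<t$, then (1) yields $y_i(s)\ge y_i(t)$. Thus, the finite sets $I(t)$ are nested and have a common element $i$. This component is nonincreasing and nonconstant. Reversing time gives a component which is nondecreasing and nonconstant. □

**2.2. Existence of Valley Paths.** For $\Sigma\subset R$ and $b\in\mathbb R^k$, we call
$$\Sigma_b=\{x\in\Sigma\mid f(x)\le b\}$$
a section of $\Sigma$. It consists of the points which meet the aspiration levels $b$. The empty set is regarded as connected.

**Theorem 2.2.** Let $\Sigma\subset R$ be nonempty and compact, and assume that $f(x)<f(x')$ holds for no $x,x'\in\Sigma$. Consider the following statements.

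(A) Every section of $\Sigma$ is connected.

(B) Every $\psi_w$ has exactly one minimizer on $\Sigma$.

(C) For all distinct $x,x'\in\Sigma$ and all $N\ge2$, there are points $x=x^0,x^1,\dots,x^N=x'$ in $\Sigma$ such that the distances $|f(x^j)-f(x^{j-1})|$ are all equal and
$$f(x^j)<f(x^i)\vee f(x^l),\qquad i<j<l. \tag{2}$$

(D) Any two points of $\Sigma$ are joined by a valley path in $\Sigma$.

Then, (B) $\Leftrightarrow$ (C) $\Rightarrow$ (D) $\Rightarrow$ (A). If every $\psi_w$ has finitely many minimizers on $\Sigma$, all four statements are equivalent.

Moreover, if (B) holds, no vector of $f(\Sigma)$ dominates another. If in addition $f(\Sigma)\subset[0,1]^k$, every valley path in $\Sigma$ has length at most $2(k-1)$, and the common distance in (C) is at most $2(k-1)/N$.

**Proof.** A valley path between two points of $\Sigma_b$ stays in $\Sigma_b$, so (D) implies (A). If $v=\min_\Sigma\psi_w$, the set of minimizers is the section $\Sigma_{w+ve}$. A nonempty finite connected set is a single point, so (A) implies (B) under the finiteness assumption. If $\psi_w$ had two minimizers, (C) with $N=2$ would provide a point with a smaller value. Hence, (C) implies (B).

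Assume (B) from now on. By the hypothesis on $\Sigma$, each $x'\in\Sigma$ minimizes $\psi_{f(x')}$, with value $0$. Any $x\in\Sigma$ with $f(x)\le f(x')$ is a minimizer as well, so $x=x'$. Thus, no vector of $Y=f(\Sigma)$ dominates another, and $f:\Sigma\to Y$ is a homeomorphism. The two bounds follow from Lemma 2.1. It remains to prove (C) and (D), and we may work in $Y$.

Let $\rho(w)\in Y$ be the image of the minimizer of $\psi_w$. By compactness and uniqueness, $\rho$ is continuous. It fixes each point of $Y$, and uniqueness gives

$$y\in Y,\quad y\le w,\quad \rho(w)\ne y\quad\Longrightarrow\quad \rho(w)<w. \tag{3}$$

Let $\mu(y,z,\theta)$ take the values $y$, $y\vee z$, $z$ at $\theta=0,\frac12,1$, and be affine in $\theta$ in between. This mapping is continuous. Its value is at most $y\vee z$, and it is at least one of the vectors $y$, $z$.

Fix distinct $y^0,y^N\in Y$ and a cube $Q=[-L,L]^k$ containing $Y$. For variables
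$$(w^j,\theta_j)\in Q\times[0,1],\qquad j=1,\dots,N-1,$$
put $y^j=\rho(w^j)$, and let $d_j=|y^j-y^{j-1}|$ for $j=1,\dots,N$. Consider the mapping

$$(w^j,\theta_j)\ \longmapsto\ \Big(\mu(y^{j-1},y^{j+1},\theta_j),\ \ \Pi(\theta_j+d_{j+1}-d_j)\Big), \tag{4}$$

where $\Pi$ is the projection onto $[0,1]$. This is a continuous self-mapping of $(Q\times[0,1])^{N-1}$. By Brouwer's theorem, it has a fixed point, which we now examine.

If $d_{j+1}>d_j$, then $\theta_j=1$. This gives $w^j=y^{j+1}$, hence $y^j=y^{j+1}$ and $d_{j+1}=0$, a contradiction. If $d_{j+1}<d_j$, then $\theta_j=0$, which likewise gives the contradiction $d_j=0$. Consequently, all $d_j$ are equal. They are positive, since $y^0\neq y^N$.

In particular, $y^j$ differs from both of its neighbors. At least one neighbor is $\le w^j$, so (3) yields

$$y^j<w^j\le y^{j-1}\vee y^{j+1}.$$

Thus, once a component has failed to decrease in one step, it increases strictly in every later step. This proves (2), and hence (C).

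Finally, interpolate the points $y^j$ linearly, at the times $j/N$. The resulting polygon satisfies (1). Each component has variation at most $4L$, so $d_j\le4kL/N$. Hence, these polygons are uniformly Lipschitz and lie within distance $4kL/N$ of $Y$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $N\to\infty$. Its limit lies in $Y$, has the prescribed endpoints, and satisfies (1). This proves (D). □

Equal-spacing equations were used for the numerical discretization of Pareto fronts by Pereyra (Ref. 14). In (4), they serve to make the inequalities strict and to exclude jumps in the limit.

**Corollary 2.1.** Let $R$ be compact, and assume one of the following:

(i) every $\psi_w$ has finitely many minimizers on $R$, as is generically the case, and all sections of $E$ are connected;

(ii) $R$ is convex, and $f((1-t)x+tx')<f(x)\vee f(x')$ whenever $x\ne x'$ and $0<t<1$.

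Then, $E$ is the Pareto set, and any two of its points are joined by a valley path in $E$. If the objectives are scaled to $[0,1]$ on $E$, this path has length at most $2(k-1)$.

**Proof.** In both cases, $\Sigma=E$ satisfies (B). By compactness, each vector of $f(R)$ lies above the image of a Pareto optimal point. Since no vector of $f(E)$ dominates another, every point of $E$ is Pareto optimal. □

**Corollary 2.2.** Let $\Sigma$ be as in Theorem 2.2, let (B) hold, and let $f(\Sigma)\subset[0,1]^k$ and $c>0$.

(i) Any two points of $\Sigma$ can be connected by at most $2(k-1)/c+1$ arcs in $\Sigma$. In objective space, each arc stays within distance $c$ of its starting point, and all but the last end at distance exactly $c$.

(ii) There is a path in $\Sigma$, of length at most $2k(k-1)\lceil1/c\rceil^{k-1}$, whose image comes within distance $c$ of every point of $f(\Sigma)$ in the maximum norm.

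**Proof.** For (i), cut a valley path whenever it first reaches distance $c$ from the preceding cut.

For (ii), partition the unit cube into $p^k$ cells of side $1/p$, where $p=\lceil1/c\rceil$. Each row of cells in the direction $e$ contains at most one cell meeting $f(\Sigma)$. There are at most $kp^{k-1}$ rows. Choose a point in each occupied cell, and join these points successively by valley paths. □

**2.3. Criterion in Terms of Pareto Candidates.** The conditions of Theorem 2.2 are global. We now derive them from a pointwise condition on a component of the candidate set. The component need not be globally Pareto optimal, and the problem may have other components.

Let $R=\{x\mid h(x)=0\}$, where $f$ and $h:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $h'$ has rank $m$ on $R$. A point $x\in R$ is a *Pareto candidate* if it has a multiplier $(\alpha,\lambda)$, that is,

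$$\nabla(\alpha^Tf+\lambda^Th)(x)=0,\qquad \alpha\ge0,\quad e^T\alpha=1.$$

In contrast to Ref. 2, we admit zero weights. We call the candidate *regular* if, for each of its multipliers, the Hessian $\nabla^2(\alpha^Tf+\lambda^Th)(x)$ is positive definite on

$$\{u\mid h'(x)u=0,\ \ \nabla f_i(x)^Tu=0\text{ whenever }\alpha_i>0\}. \tag{5}$$

For positive weights, regularity implies the rank condition of Ref. 2, by Theorem 2.3 of that paper. The Hessian may be indefinite or singular on the tangent space of $R$. Hence, saddle points of weighted sums are admitted, as are transitions between minima and saddle points. For instance, all candidates of $f_i(x)=1-\exp(-|x-a^i|^2)$ on $\mathbb R^n$ are regular, although the weighted sums can have saddle points.

**Theorem 2.3.** Let $\Sigma$ be a compact connected component of the set of Pareto candidates, and assume that all its points are regular. Then, $\Sigma$ satisfies the hypothesis of Theorem 2.2 and statements (A)–(D). In particular, if $f(\Sigma)\subset[0,1]^k$, any two of its points are joined by a valley path in $\Sigma$ of length at most $2(k-1)$.

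**Proof.** Define the slack vector
$$s_w(x)=\psi_w(x)e+w-f(x)\ge0.$$
Call $x$ stationary for $w$ if it has a multiplier with $\alpha^Ts_w(x)=0$. These are the Kuhn–Tucker conditions for minimizing $\tau$ subject to $f(x)\le w+\tau e$ and $h(x)=0$. Every local minimizer of $\psi_w$ on $R$ is stationary.

*Step 1: Local continuation.* This step is an instance of Kojima's strong stability theory (Ref. 15); we include the argument. Let $\bar x\in\Sigma$ be stationary for $\bar w$. Regularity implies the usual second-order sufficient condition, so $\bar x$ is a strict local minimizer of $\psi_{\bar w}$.

We claim that, for $w$ near $\bar w$, there is at most one stationary point near $\bar x$. Otherwise, there are sequences $w\to\bar w$ and $x,z\to\bar x$, with $x\neq z$ both stationary for $w$. We suppress the sequence index. Let $\alpha$ and $\beta$ be the corresponding weights, and put
$$\delta=|z-x|,\qquad \Delta=\psi_w(z)-\psi_w(x).$$
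The multipliers are bounded, because $h'$ has full rank. Passing to a subsequence, we may assume that they converge to multipliers of $\bar x$, with weights $\bar\alpha,\bar\beta$ and Hessians $H_1,H_2$. We may also assume that $(z-x)/\delta\to u$. Then, $|u|=1$ and $h'(\bar x)u=0$.

We have
$$f(z)-f(x)=\Delta e-s_w(z)+s_w(x). \tag{6}$$
Expanding the two Lagrangians about their stationary points gives

$$\Delta-\alpha^Ts_w(z)=\tfrac12\delta^2u^TH_1u+o(\delta^2),$$
$$-\Delta-\beta^Ts_w(x)=\tfrac12\delta^2u^TH_2u+o(\delta^2).$$

Adding these equations shows that $u^T(H_1+H_2)u\le0$. It also shows that $\alpha^Ts_w(z)$ and $\beta^Ts_w(x)$, and therefore $\Delta$, are $O(\delta^2)$.

If $\bar\alpha_i>0$, the $i$th slack vanishes at $x$ and is $O(\delta^2)$ at $z$. By (6), $\nabla f_i(\bar x)^Tu=0$. The same holds if $\bar\beta_i>0$. Thus, $u$ lies in the subspace (5) for both multipliers. Regularity gives $u^T(H_1+H_2)u>0$, and this contradiction proves the claim.

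Choose a small compact neighborhood $V$ of $\bar x$ in $R$. As $w\to\bar w$, the minimizers of $\psi_w$ on $V$ tend to $\bar x$, so they are eventually stationary. Consequently, for $w$ in a small ball about $\bar w$, there is exactly one stationary point in $V$. It is the unique minimizer of $\psi_w$ on $V$ and depends continuously on $w$. These points form a connected set of candidates containing $\bar x$, so they belong to $\Sigma$.

*Step 2: Global continuation.* The set
$$Z=\{(w,x)\in\mathbb R^k\times\Sigma\mid x\text{ is stationary for }w\}$$
is closed. Its projection to $\mathbb R^k$ is proper, since $\Sigma$ is compact, and is a local homeomorphism by Step 1. Hence, it is a covering map.

If $(w,x)\in Z$, then $(tw+(1-t)f(x),x)\in Z$ for $0\le t\le1$. Thus, every point of $Z$ is joined to the connected set $\{(f(x),x)\mid x\in\Sigma\}$, and $Z$ is connected. As $\mathbb R^k$ is simply connected, the covering has one sheet. So $Z$ is the graph of a continuous mapping $X:\mathbb R^k\to\Sigma$, with
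$$X(f(x))=x,\qquad X(w+te)=X(w).$$

*Step 3: Minimality on $\Sigma$.* Put $v(w)=\psi_w(X(w))$. Locally, $v(w)=\min_V\psi_w$. Therefore, $v$ is nonincreasing along every segment with a nonnegative direction.

Take $x\in\Sigma$ and $w\in\mathbb R^k$, and shift $w$ along $e$ so that $\psi_w(x)=0$. Then, $w\ge f(x)$, and
$$v(w)\le v(f(x))=0=\psi_w(x).$$
Hence, $X(w)$ minimizes $\psi_w$ on $\Sigma$.

If equality holds, then $v$ vanishes along the segment $w(t)=(1-t)f(x)+tw$. Let $t^*$ be the largest number in $[0,1]$ such that $X(w(t))=x$ on $[0,t^*]$. Suppose that $t^*<1$, and apply Step 1 at $(w(t^*),x)$. For $t$ slightly above $t^*$, the point $X(w(t))$ is the unique minimizer on $V$, with value $0$. Since $\psi_{w(t)}(x)\le0$, it equals $x$, a contradiction. Thus, $X(w)=x$, which proves (B).

Finally, $\min_\Sigma\psi_{f(x)}=v(f(x))=0$ for all $x\in\Sigma$, which is the hypothesis of Theorem 2.2. □

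## 3. Homotopy Method for Convex Problems

**3.1. Strategy.** In this section, we assume that $f(R)$ is compact and that $U=f(R)+\mathbb R^k_+$ is convex. This covers continuous convex objectives on a compact convex set. Statement (B) may fail here, for instance for linear problems.

Let $P$ be the Pareto front, that is, the image of the Pareto set, scaled so that $P\subset[0,1]^k$. Then, $U=P+\mathbb R^k_+\subset\mathbb R_+^k$. Our predictor forms convex combinations in $U$. Our corrector is

$$r(w)=\operatorname{argmin}\{|z|^2\mid z\in U,\ z\le w\},\qquad w\in U.$$

This convex subproblem has a unique solution. The solution belongs to $P$, and $r$ fixes $P$. Retractions of this kind are standard in the topological theory of efficient sets; see e.g. Ref. 3.

**Lemma 3.1.** The mapping $r$ is continuous on the interior of $U$, and its restriction to any segment in $U$ is continuous.

**Proof.** Let $w^\nu\to w$ in either setting. We can write $w^\nu=(1-t_\nu)w+t_\nu q^\nu$, with $t_\nu\ge0$, $t_\nu\to0$, and a bounded sequence $q^\nu\in U$. The points $(1-t_\nu)r(w)+t_\nu q^\nu$ are feasible for the subproblems at $w^\nu$ and tend to $r(w)$. Hence, every accumulation point of the bounded sequence $r(w^\nu)$ is feasible at $w$ and has norm at most $|r(w)|$. By uniqueness, it equals $r(w)$. □

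**3.2. Convex Paths on the Pareto Front.** Along the segment between two Pareto optimal points, all objectives of a convex problem are convex, but Pareto optimality is usually lost. If $P$ is closed, both properties can be had at once.

**Theorem 3.1.** Under the assumptions of Section 3.1, any $p,q\in P$ are joined by a continuous path $y:[0,1]\to\overline P$ all of whose components are convex functions. Its length is at most $2(k-1)$. In particular, if $P$ is closed, the path consists of Pareto optimal outcomes.

**Proof.** Fix $N\ge2$ and $\eta>0$, and put $y^0=p$, $y^N=q$. The set $K=U\cap[0,1]^k$ is compact and convex. By Lemma 3.1,

$$y^j\ \longmapsto\ r\big(\tfrac12(y^{j-1}+y^{j+1})+\eta e\big),\qquad j=1,\dots,N-1,$$

defines a continuous self-mapping of $K^{N-1}$. Take a fixed point, and pass to a convergent subsequence as $\eta\to0$. We obtain points with
$$y^j\in\overline P,\qquad y^j\le\tfrac12(y^{j-1}+y^{j+1}).$$

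Their linear interpolant at the times $j/N$ has convex components with values in $[0,1]$. Such functions are uniformly Lipschitz on each compact subinterval of $(0,1)$. Therefore, a subsequence converges locally uniformly as $N\to\infty$. The limit $y:(0,1)\to\overline P$ has convex components and satisfies
$$y(t)\le(1-t)p+tq.$$
Every accumulation point of $y(t)$ as $t\to0$ lies in $U$ and is $\le p$, so it equals $p$. Likewise, $y(t)\to q$ as $t\to1$. Convexity implies (1), and Lemma 2.1 gives the length bound. □

The front $P$ is closed, for example, for linear objectives on a polytope and for strictly convex objectives.

**3.3. Formulation of the Algorithm.** For convex problems, the order $k/c$ of Corollary 2.2 can be attained without solving a fixed-point problem. Let a starting point $y\in P$ and a stepsize $c>0$ be given.

Step 1. Compute an anchor $a\in P$ by minimizing $e^Tz$ over $U$.

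Step 2. Form the predictor $w(\theta)=y+\theta(a-y)$ and the corrected arc $r(w(\theta))$, $0\le\theta\le1$. By Lemma 3.1, this is a continuous arc in $P$ from $y$ to $a$.

Step 3. If the arc never reaches distance $c$ from $y$, follow it to $a$ and stop. Otherwise, follow it to its first point $y'$ with $|y'-y|=c$.

Step 4. Replace $y$ by $y'$ and return to Step 2.

Note that the predictor is restarted from the corrected point after every step. To connect two points of $P$, we run the algorithm from both with the same anchor and reverse the second run.

**Theorem 3.2.** Under the assumptions of Section 3.1, the algorithm reaches $a$ in at most $3k/c+1$ steps. Hence, it connects any two points of $P$ by at most $6k/c+2$ arcs in $P$, whether or not $P$ is closed.

**Proof.** Write $t^+=\max\{t,0\}$, and put
$$D(y)=\sum_i(y_i-a_i)^+,\qquad \Phi(y)=2D(y)+e^T(y-a).$$
By the choice of $a$, we have $e^T(y-a)\ge0$ on $P$. Consequently,
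$$0\le\Phi(y)\le3k,\qquad \sum_i(a_i-y_i)^+\le D(y).$$

Each step satisfies $y'\le y+\theta(a-y)$. This gives $D(y')\le(1-\theta)D(y)$, and also
$$\sum_i(y_i'-y_i)^+\le\theta\sum_i(a_i-y_i)^+\le\theta D(y)\le D(y)-D(y').$$
It follows that
$$|y'-y|\le\sum_i|y_i'-y_i|=2\sum_i(y_i'-y_i)^++e^T(y-y')\le\Phi(y)-\Phi(y').$$
Thus, every step except the last decreases $\Phi$ by at least $c$. □

## 4. Examples

**Example 4.1. Sharpness of the Length Bound.** On $R=\mathbb R$, let
$$f(x)=\big(x^2,\ (1-x)^2,\ (2x-1)^2,\ \dots,\ (2x-1)^2\big).$$
The Pareto set and the candidate set are both $[0,1]$, and all candidates are regular. Every objective has range $[0,1]$ on this set. Any path from $0$ to $1$ has length at least $2+2(k-2)=2(k-1)$. Hence, the constant in Theorems 2.2, 2.3, and 3.1 is optimal for every $k$.

**Example 4.2. Failure of the Straight Weight Homotopy.** Let $p$ be a positive integer, put $\omega(t)=\sin^2(\pi pt)$, and choose $0<\eta\le1$ with $\eta\max|\omega''|<1$. On $[0,1]^2$, define

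$$f_1=\tfrac12\big[x_1^2+\eta(x_2-\omega(x_1))^2\big],\qquad f_2=\tfrac12\big[(1-x_1)^2+\eta(x_2-\omega(x_1))^2\big],$$

and $f_3=s/2$, where $s(x)=x_2+x_1^2/2$. All values lie in $[0,1]$. The common Hessian form of $f_1$ and $f_2$ is
$$\big[1-\eta(x_2-\omega)\omega''\big]u_1^2+\eta(u_2-\omega'u_1)^2,$$
which is positive definite. Along each segment, $s$ is strictly convex or nonconstant affine. Thus, the problem is convex and satisfies Corollary 2.1(ii).

For the weights $(1-t,t,0)$, the minimizer of the weighted sum is $(t,\omega(t))$. Along this path, $f_3$ has variation at least $p-1/4$. By lower semicontinuity of length, the positive weights $(1-t,t,0)+\delta e$ give a path of length greater than $p-1$, if $\delta$ is small. Nevertheless, its endpoints are joined by a Pareto optimal path of length at most $4$.

**Example 4.3. Insufficiency of the Rank Condition.** On $\mathbb R^2$, let
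$$f(x)=\big(x_1,\ -x_1x_2-p^{-1}\cos(px_2)\big),\qquad p\ge1.$$
The candidates form the curve $x_1=\sin(px_2)$, $x_2\ge0$. The Hessian of the weighted sum has determinant $-\alpha_2^2\neq0$ on this curve, so the rank condition of Ref. 2 holds. On the arc $1\le x_2\le2$, both objectives are bounded by $3$ in absolute value, whereas the length tends to infinity with $p$. Here, the Hessian changes sign on the subspace (5).

**Example 4.4. Necessity of the Finiteness Assumption.** By Ref. 13, in its polar form, there is a simplicial $d$-polytope with $k$ vertices in which two facets cannot be joined by $k-d$ or fewer moves between adjacent facets. Regard each facet $\sigma$ as a subset of $\{1,\dots,k\}$, and put
$$T_\sigma=\Big\{y\in[0,1]^k\ \Big|\ y_i=1\text{ for }i\notin\sigma,\ \ \sum_{i\in\sigma}y_i=1\Big\}.$$
Let $\Sigma=\bigcup_\sigma T_\sigma$, and let $f$ be the identity. The coordinate sum is constant on $\Sigma$, so no point dominates another. Two of the simplices $T_\sigma$ meet exactly if their facets are adjacent, and then they share one vertex.

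For $b\ge0$, let $S=\{i\mid b_i<1\}$. Only facets containing $S$ contribute to $\Sigma_b$, and each contributes a convex set. These facets are connected under adjacency, and the vertices shared by their simplices lie in $\Sigma_b$. Hence, (A) holds.

Suppose that a valley path joins the barycenters of the two distant simplices. By (1), it never returns to a point which it has left. Therefore, it passes through a finite sequence of simplices with adjacent facets, visiting two distinct vertices of each intermediate simplex. During its passage through $T_\sigma$, the component $y_i$ takes a value below $1$ if and only if $i\in\sigma$.

By (1), the facets containing $i$ are thus consecutive in the sequence. Every move then introduces a new vertex of the polytope, so there are at most $k-d$ moves, a contradiction. Hence, (A) does not imply (D) without the finiteness assumption.

**Example 4.5. Cost of Sweeping the Whole Front.** For each fixed $k\ge4$, we show that the order $c^{1-k}$ in Corollary 2.2(ii) is optimal in the class of continuous problems satisfying (B).

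Let $c$ be small and $d=k-2\ge2$. For each point $q$ of the lattice $10c\,\mathbb Z^d$ in $[1/2,3/4]^d$, take a componentwise nondecreasing polygon which runs along lattice lines from $0$ to $q$, and then straight to its tip $q+5c(1,\dots,1)$. Parametrize it by $s\in[0,2]$, so that it rests at $0$ for $s\le1/2$ and at its tip for $s\ge1$. Since $d\ge2$, each tip is at distance at least $5c$ from all the other polygons, in the maximum norm.

Adding $cs/2$ to each component gives strictly increasing curves $\gamma_q$. Let $\gamma_0$ be the curve all of whose components equal $cs/2$. All these curves agree for $s\le1/2$.

Now take $f_1,f_2,s,\omega$ from Example 4.2, with $p$ large and $\eta\le c$, and let
$$R=\{x\mid 0\le x_1\le1,\ 0\le x_2\le\omega(x_1)\}.$$
The zeros of $\omega$ divide $[0,1]$ into $p$ intervals. For every multiple $\xi$ of $20c$ in $[1/2,3/4]$ and every $q$, assign $\gamma_q$ to a separate interval inside $[\xi,\xi+c]$. Call these intervals marked; their number is of order $c^{-1-d}=c^{1-k}$. Assign $\gamma_0$ to the others. Define
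$$(f_3,\dots,f_k)(x)=\gamma(s(x)),$$
where $\gamma$ belongs to the interval containing $x_1$. This mapping is continuous, because $s\le1/2$ on $R$ over the zeros of $\omega$. All values lie in $[0,1]$.

To verify (B), let $x\neq x'$ lie in $R$. If they lie over a common closed interval, take their midpoint. Otherwise, take a point of the open segment between them which lies over a zero of $\omega$. If the second coordinate of this point exceeds $\omega$, lower it to $\omega$. At the resulting point of $R$, each of $f_1,f_2,s$ is strictly below its maximum over $x,x'$. The same follows for $f_3,\dots,f_k$, since either all three points use the same curve, or the new point lies where all curves agree. Hence, every $\psi_w$ has a unique minimizer, and $\Sigma=E$ satisfies (B).

Over each marked interval, the point with $x_2=1$ minimizes a weighted sum of $f_1$ and $f_2$, so it belongs to $E$. A point whose image is within distance $c$ of its image lies over the same interval. Indeed, other curves are excluded by $f_3,\dots,f_k$, and other values of $\xi$ by $f_1$. Such a point has $f_3\ge1/2$, whereas $f_3\le c$ over the ends of the interval.

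Therefore, any path as in Corollary 2.2(ii) spends length at least $1/2-c$ over every marked interval. Its total length is at least a positive constant, depending on $k$, times $c^{1-k}$.
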